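# Rolling the Dice on Blackwell: Self-Play Attains Every Universal Guarantee in Multi-Objective Preference Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

With one objective, the Minimax Theorem says what preference fine-tuning (PFT) can promise under intransitive preferences: a win rate of $1/2$ against every opponent, reachable by self-play. With several objectives that theorem fails. Existing solution concepts optimize toward a target set of win-rate vectors without saying which targets can be reached. We determine all targets that can be reached under every judge. A closed set has this property if and only if it contains a set $\{z:\sum_k g_k(z_k)\le\sum_k\int_0^1 g_k\}$ with each $g_k$ convex. Necessity comes from one family of dice games that is the worst case for all targets at once. We then show that self-play attains every such target. Under a standard regression assumption, our algorithm `SECURE` comes within $\delta$ of the target using $O(\delta^{-2})$ rounds and $O(\delta^{-1})$ opponent samples per response. Neither bound depends on the target or on the number of objectives. The characterization also yields sharp constants. For example, the win rates can always be given geometric mean $1/e$ against every opponent, whereas the corresponding guarantee tends to zero for $\ell_\infty$ Blackwell Winners and for all mixtures of scalarized solutions.

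## 1 Introduction

One of Aesop's fables ends with the warning "*please all, and you will please none*." A language model trained against a rubric is in a similar position. Each rubric item compares responses in its own way, the items disagree, and even a single item may have cyclic preferences.

For a single item, the situation is well understood. Whatever the judge, some randomized policy wins at least half the time against every opponent (Kreweras, 1965; Fishburn, 1984; Dudík et al., 2015). No larger number can be promised, and a model can find such a policy by playing against itself (Munos et al., 2024; Swamy et al., 2024).

For $m$ items, the outcome of a comparison is a vector of $m$ win rates, and the Minimax Theorem does not extend to vector payoffs. Blackwell (1956) recovered an analogue by repeating the game, but a deployed policy must commit once. Bhatia et al. (2020) therefore fix a *target set* of acceptable vectors and seek the policy that stays closest to it. Zhang et al. (2026) make this approach practical for language models. Observing that the usual self-play argument breaks down, they regularize the opponent toward a reference policy and eliminate it in closed form.

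These methods find a best policy without saying how good it will be. This leaves a basic question: ***which targets can be guaranteed under arbitrary multi-objective preferences, and does reaching them take more than self-play?***

We answer both parts. Our contributions are the following.

**1. We characterize all targets that can be guaranteed (Theorem 3.3).** They are exactly the supersets of what we call *budget sets*, each described by $m$ convex functions of one variable. The target may be any closed set, with no convexity, monotonicity or symmetry assumed. That budget sets can be guaranteed extends a known inequality for ranked elections (Charikar et al., 2025). The main new result is the converse: nothing else can be guaranteed.

**2. We show that self-play attains all of them (Theorem 4.4).** It suffices to apply a convex function to each item's win rate before summing. The number of rounds matches the usual single-objective bound for mirror descent, and the analysis includes the bias caused by estimating win rates from finitely many opponents.

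**3. We derive sharp guarantees and impossibility results (Section 5).** We find the best guarantee for each order statistic of the win rates, and asymptotically the best for their geometric mean and for all order statistics at once. We also show that linear scalarization can fail badly even if its weights are random and chosen with full knowledge of the judge.

## 2 Related Work

**Multi-Objective Intransitive Preferences.** Bhatia et al. (2020) call a target *achievable* for a given judge if some policy stays inside it against all opponents. They note that $[1/2,1]$ is always achievable when $m=1$, and that linear scalarization is a special case of their framework. Zhang et al. (2026) introduce the Maximum Entropy Blackwell Winner (MaxEntBW) and the algorithm `PROSPER`, whose guarantee is relative to the best policy for the given judge. Khalaf et al. (2026) optimize the worst case over subpopulations, and Horwitz et al. (2026) study self-play with risk measures. These works do not characterize the targets achievable for all judges.

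**Lotteries with Activation Functions.** The closest mathematical work concerns ranked elections. Building on stable lotteries (Cheng et al., 2020), Charikar et al. (2025) show that for each increasing convex $g$ there is a lottery against which every candidate's $g$-transformed rank, averaged over voters, is at most $\int_0^1 g$. The sufficiency of budget sets is this idea carried over to intransitive objectives. For rankings and single-candidate challengers, the inequality extends to nonconvex $g$ (Charikar et al., 2026; Z. Cai et al., 2026). Y. Cai and Zheng (2026) use self-play to obtain the related best-of-$k$ guarantee. These papers construct particular guarantees. We show that, for arbitrary judges and mixed opponents, the convex construction exhausts all guarantees.

**Tools We Borrow.** Lemma A.1 is a weighted form of the score inequality for tournaments (Landau, 1953; Moon, 1963; see Aldous and Kolesnik, 2018). Our hard judges are a two-sided, vector-payoff variant of General Lotto games (Bell and Cover, 1980; Myerson, 1993; Hart, 2008). Our policy update is the regression step of Gao et al. (2024), which `PROSPER` also uses.

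## 3 Rolling the Dice: A Minimax Theorem for Multi-Objective PFT

### 3.1 Preliminaries

**Notation.** We fix one prompt until Section 4.1. A *judge* with $m$ objectives consists of a finite response set $\mathcal Y$ and a map $\mathcal P:\mathcal Y\times\mathcal Y\to[0,1]^m$ with
$$\mathcal P^k(y\succ y')+\mathcal P^k(y'\succ y)=1\qquad\text{for all }k,y,y'.$$
Policies are elements of $\Delta(\mathcal Y)$, and $\mathcal P(\pi\succ\pi')$ is defined by bilinear extension. We write $\operatorname{dist}_\infty$ for $\ell_\infty$ distance and $z_{(1)}\le\dots\le z_{(m)}$ for the sorted coordinates of $z$. Integrals without limits are over $[0,1]$.

**Existing Solution Concepts.** A *von Neumann Winner* for weights $w\in\Delta_m$ is a policy $\pi$ with $\langle w,\mathcal P(\pi\succ\pi')\rangle\ge1/2$ for all $\pi'$. An $\ell_\infty$ *Blackwell Winner* maximizes $\min_{k,\pi'}\mathcal P^k(\pi\succ\pi')$. A *MaxEntBW* does the same after adding $\beta\,\mathrm{KL}(\pi'\|\pi_{\mathsf{ref}})$ inside the minimum.

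**Universal Targets.** A *target* is a closed set $C\subseteq[0,1]^m$. A policy $\pi$ *achieves* $C$ if $\mathcal P(\pi\succ\pi')\in C$ for every $\pi'\in\Delta(\mathcal Y)$. We call $C$ *universal* if every judge with $m$ objectives admits a policy that achieves it.

### 3.2 The Characterization

We need two definitions. The first describes guarantees and the second describes obstructions.

**Definition 3.1 (Budget set).** A *price function* is a convex, integrable function on $(0,1)$, extended to the endpoints by its limits, which may be $+\infty$. For price functions $g=(g_1,\dots,g_m)$, let
$$G(z)=\sum_{k=1}^m g_k(z_k),\qquad \bar G=\sum_{k=1}^m\int g_k,\qquad C_g=\{z\in[0,1]^m:G(z)\le\bar G\}.$$
We call $C_g$ a *budget set*. The symbols $F,\bar F$ and $H,\bar H$ have the same meaning for tuples $f$ and $h$.

Think of $g_k(u)$ as the price an opponent pays to hold us to win rate $u$ on objective $k$. Its budget is the expected price of uniformly random win rates.

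**Definition 3.2 (Balanced vector).** A finitely supported random vector $Z\in[0,1]^m$ is *balanced* if $\mathbb E\,\phi(Z_k)\le\int\phi$ for every $k$ and every continuous convex $\phi:[0,1]\to\mathbb R$.

For example, partition $[0,1]$ into finitely many intervals and round a uniform variable to the midpoint of its interval. By Jensen's inequality, any vector whose coordinates are distributed as such *midpoint roundings* is balanced, however they are coupled.

**Theorem 3.3 (Main theorem).** *For every closed $C\subseteq[0,1]^m$, the following are equivalent.*

*(a) $C$ is universal.*

*(b) $C$ contains a budget set.*

*(c) Every balanced vector lies in $C$ with positive probability.*

Thus every target has a certificate that does not mention any judge: either prices showing that it can be guaranteed, or a balanced vector showing that it cannot. The linear prices $g_k(u)=-w_ku$ recover the von Neumann guarantee. Since budget sets are convex, every universal target contains a convex universal target.

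The central implication is (a)$\Rightarrow$(b). Consider a judge whose responses are collections of $m$ dice with a shared limit on the expected size of their rolls. Objective $k$ prefers the response whose $k$th die rolls higher. Any policy in this game sets prices, where $g_k(u)$ is the cost of the cheapest die that holds the policy to win rate $u$. The opponent can do this by bidding near the corresponding quantile of the policy's own die. The integrals of the prices therefore add up to at most what the policy spent, apart from a rounding error. So *every* policy exposes itself to essentially a whole budget set. Appendix A gives the proof.

The theorem determines the worst-case value of every continuous way of aggregating objectives.

**Corollary 3.4.** *For continuous $\Phi:[0,1]^m\to\mathbb R$,*
$$\operatorname{val}(\Phi):=\inf_{\text{judges}}\max_\pi\min_{\pi'}\Phi\big(\mathcal P(\pi\succ\pi')\big)=\max_g\min_{z\in C_g}\Phi(z)=\inf_{Z\text{ balanced}}\ \max_{z\in\operatorname{supp}Z}\Phi(z).$$

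This follows by applying Theorem 3.3 to $\{\Phi\ge v\}$ for each $v$.

## 4 `SECURE`: SElf-play with Convex Utilities over Rubric Entries

Theorem 3.3 turns an arbitrary universal target into a reward function. We describe the conversion in three steps.

**Key Step #1: Prices Are Self-Play Rewards.** Give response $y$ the reward $G(\mathcal P(\pi\succ y))$ when the current policy is $\pi$. If $y\sim\pi$, then $\mathcal P(\pi\succ y)$ is balanced (Lemma A.1), so the policy earns at most $\bar G$. A no-regret learner then ensures that no fixed response earns much more than $\bar G$ on average. Convexity transfers this bound to the average policy.

**Key Step #2: Flattening the Prices Creates a Margin.** Prices can be unbounded, and a small excess over $\bar G$ need not imply a small distance to the target. Replacing each price by its minimum over a window of radius $\delta$ solves both problems. This lowers the integral by at least $\delta$ times the range of the new price, which leaves enough slack to absorb the regret.

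**Lemma 4.1.** *Let $C$ be universal and $\delta\in(0,1/2)$. There are continuous convex $h_k:[0,1]\to[0,\infty)$ with $\sum_k\|h_k\|_\infty\le1$ such that*
$$H(z)\le\bar H+\delta\quad\Longrightarrow\quad\operatorname{dist}_\infty(z,C)\le\delta .$$

**Key Step #3: The Sampling Bias Is of Order $1/M$.** Draw independent opponents $y_1,\dots,y_M\sim\pi$. Suppose judge calls return unbiased estimates $\widehat{\mathcal P}(y_j\succ y)\in[0,1]^m$, independently across $j$. Define
$$\hat r(y)=\sum_k h_k\Big(\frac1M\sum_{j=1}^M\widehat{\mathcal P}^k(y_j\succ y)\Big),\qquad r(y)=\mathbb E[\hat r(y)]\in[0,1].\tag{1}$$
At a single response the bias can be of order $M^{-1/2}$. However, the bias is always nonnegative, and the analysis pays only for the on-policy mean reward.

**Lemma 4.2.** *For every $y$, $r(y)\ge H(\mathcal P(\pi\succ y))$. Moreover, $\mathbb E_{y\sim\pi}\,r(y)\le\bar H+2/(M+1)$.*

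**Putting the Steps Together.** Each prompt $x$ may have its own judge, number of objectives $m(x)$, and universal target $C(x)$.

> **Algorithm 1: `SECURE`**
>
> **Input:** targets $C(x)$, accuracy $\delta$, reference policy $\pi_{\mathsf{ref}}$, policy class $\Pi$, parameters $T,M,\eta$.
>
> 1. Take the functions $h_k$ of Lemma 4.1 for each target. Set $\pi_0=\pi_{\mathsf{ref}}$.
> 2. For $t=0,\dots,T-1$:
>    - For each training prompt $x$, independently draw $y,y_1,\dots,y_M\sim\pi_t(x)$ and $y'\sim\pi_{\mathsf{ref}}(x)$.
>    - Compute $\hat r_t(x,y)$ and $\hat r_t(x,y')$ by (1).
>    - Choose $\pi_{t+1}$ to minimize, over $\pi\in\Pi$,
>    $$\sum_{(x,y,y')}\Big(\tfrac1\eta\ln\tfrac{\pi(y|x)}{\pi_t(y|x)}-\tfrac1\eta\ln\tfrac{\pi(y'|x)}{\pi_t(y'|x)}-\hat r_t(x,y)+\hat r_t(x,y')\Big)^2 .$$
> 3. Return the mixture $\bar\pi=\frac1T\sum_{t<T}\pi_t$.

The functions $h_k$ do not depend on the judge. They are explicit once prices are known. For a polytope target, suitable functions can also be found by a linear program of polynomial size (Proposition B.1).

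### 4.1 Performance Guarantee for `SECURE`

Suppose all policies have full support. Let $f_t(x,y)=\frac1\eta\ln\frac{\pi_{t+1}(y|x)}{\pi_t(y|x)}$, and let $r_t(x,y)$ be the mean reward in (1) under $\pi_t$.

**Assumption 4.3.** For every $t$, we have $|f_t(x,y)-f_t(x,y')|\le A$ for all $x,y,y'$, and
$$\mathbb E_{x,\ y\sim\pi_t(x),\ y'\sim\pi_{\mathsf{ref}}(x)}\big(f_t(x,y)-f_t(x,y')-r_t(x,y)+r_t(x,y')\big)^2\le\epsilon .$$

Gao et al. (2024) and Zhang et al. (2026) use conditions of the same form. Here the regression target is exactly the conditional mean of the training labels, so $\epsilon$ hides no bias from finite $M$.

**Theorem 4.4.** *Let every $C(x)$ be universal, and let $\kappa>1$ and $\delta\in(0,1/2)$. Take*
$$M\ge\frac6\delta,\qquad T\ge\frac{5A^2\ln\kappa}{\delta^2},\qquad\eta=\sqrt{\frac{8\ln\kappa}{A^2T}}.$$
*Under Assumption 4.3, for all prompts $x$ outside a set of probability at most $9\kappa\epsilon/\delta^2$,*
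$$\operatorname{dist}_\infty\big(\mathcal P(\bar\pi\succ\pi'\mid x),\,C(x)\big)\le\delta\qquad\text{for every }\pi'\text{ with }\pi'(\cdot|x)\le\kappa\,\pi_{\mathsf{ref}}(\cdot|x).$$

The exact update $\pi_{t+1}\propto\pi_te^{\eta r_t}$ has $A=1$ and $\epsilon=0$. With a uniform reference and $\kappa=|\mathcal Y|$, the conclusion then holds for all prompts and all opponents after $O(\delta^{-2}\log|\mathcal Y|)$ rounds. Hence **any target that some method guarantees for all judges is attained by self-play, to any desired accuracy.** The choice $\kappa=e^{1/\beta}$ covers all the closed-form adversaries of Zhang et al. (2026). Appendix B contains the proofs.

## 5 The Characterization Yields Sharp Guarantees

We apply the theory to four questions. Proofs are in Appendix C.

1. How well can one policy do on many objectives?
2. Do existing solution concepts meet these guarantees?
3. Can a policy protect each objective and never lose on all of them?
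4. Does structure in the judge make self-play insufficient?

### 5.1 Most Objectives Can Be Protected, However Many There Are

**Theorem 5.1.**

*(i) For $\Phi(z)=(\prod_kz_k)^{1/m}$, we have $\operatorname{val}(\Phi)\ge1/e$ for all $m$, and $\operatorname{val}(\Phi)\to1/e$ as $m\to\infty$.*

*(ii) For each $j\le m$, both $z_{(j)}$ and $\frac1j\sum_{i\le j}z_{(i)}$ have value exactly $j/(2m)$.*

*(iii) The largest $c$ for which $\{z:z_{(j)}\ge cj/m\text{ for all }j\}$ is universal is $(1+o(1))/\ln m$.*

The worst objective can be promised only $1/(2m)$, but the median objective can be promised about $1/4$. Protecting all order statistics with one policy costs a logarithmic factor. For rankings, the lower bound in (ii) is essentially a case of Lemma 1 of Charikar et al. (2025).

### 5.2 Blackwell Winners and Scalarization Fall Short

**Theorem 5.2.**

*(i) For each $m\ge2$, there is a judge whose unique $\ell_\infty$ Blackwell Winner has win rate $1/m$ on every objective against one fixed response. For any full-support reference, the MaxEntBWs converge to this policy as $\beta\to0$.*

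*(ii) For each $m\ge50$, there is a judge with the following property. For every mixture of von Neumann Winners, with arbitrary weight vectors, some response holds the mixture to an average win rate of $O(\log m/m)$ on a set of at least $m/4$ objectives.*

In both cases the geometric mean tends to zero. In contrast, an equal mixture of the policies from Theorem 5.1(i) and (ii), with $j=1$, always has geometric mean at least $1/(2e)$ and worst win rate at least $1/(4m)$.

### 5.3 Intransitivity Forces a Choice Between Floors and Efficiency

**Theorem 5.3.** *If a universal target is disjoint from $[0,1/2)^m$, then it contains $\{z\in[0,1]^m:\langle w,z\rangle\ge1/2\}$ for some $w\in\Delta_m$. In particular, it guarantees a positive win rate on at most one objective.*

So a method that is never beaten on all objectives at once can promise nothing beyond one linear scalarization.

Transitive objectives can behave differently. If $m=2$ and both objectives are strict rankings, a fair coin between their favorite responses achieves $\{z_1,z_2\ge1/4,\ z_1+z_2\ge1\}$. Theorem 5.3 shows that this guarantee is lost once cycles are allowed.

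### 5.4 Self-Play Equilibria Suffice for Structured Judges

A *sub-judge* is the restriction of a judge to a nonempty subset of its responses. Call $\pi$ a *self-play equilibrium for $C$* if it is supported on the responses $y$ that maximize $\operatorname{dist}_\infty(\mathcal P(\pi\succ y),C)$.

**Proposition 5.4.** *Let $C$ be a convex target that is achievable on every sub-judge of a given judge. Then self-play equilibria for $C$ exist, and all of them achieve $C$.*

Assumptions such as transitivity, low rank, or agreement between objectives survive the deletion of responses. Self-play equilibria therefore achieve every convex target that can be guaranteed under any such assumption. We claim no convergence rate in this setting.

## 6 Conclusion

The guarantees available under arbitrary multi-objective preferences are exactly those implied by budget sets, and self-play with convex per-objective rewards attains each of them. These are worst-case guarantees. On a particular judge, a method such as `PROSPER` may do better on its own objective. Our rates concern additive error and the averaged policy, and we have not tested `SECURE` on language models.

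## A Detailed Proof of Theorem 3.3

The proof has three parts:

1. A policy's win rates against its own components are balanced.
2. Balanced vectors are the only obstructions: (b)$\Rightarrow$(c)$\Rightarrow$(a).
3. The dice judges force a budget set: (a)$\Rightarrow$(b).

### A.1 Self-Play Win Rates Are Balanced

**Lemma A.1.** *Let $q_1,\dots,q_N$ be policies, $p\in\Delta_N$, $\pi=\sum_ip_iq_i$ and $I\sim p$. Then $\mathcal P(\pi\succ q_I)$ is balanced.*

*Proof.* Fix $k$ and discard indices with $p_i=0$. Put $a_{ji}=\mathcal P^k(q_j\succ q_i)$ and $z_i=\sum_jp_ja_{ji}$. Since $a_{ii}=1/2$, we have $z_i\in(0,1)$. Relabel so that $z_1\le\dots\le z_N$.

Let $s_i=p_1+\dots+p_i$, with $s_0=0$, and let $u_i=(s_{i-1}+s_i)/2$. From $a_{jl}+a_{lj}=1$ we get
$$\sum_{l\le i}p_lz_l\ \ge\ \sum_{j,l\le i}p_jp_la_{jl}=\frac{s_i^2}{2}=\sum_{l\le i}p_lu_l,$$
with equality at $i=N$. Hence $D_i=\sum_{l\le i}p_l(z_l-u_l)$ satisfies $D_i\ge0$ and $D_N=0$.

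Let $\phi$ be continuous and convex, and let $\gamma_i$ be its right derivative at $z_i$. The $\gamma_i$ are nondecreasing, so summation by parts gives
$$\sum_ip_i\big(\phi(u_i)-\phi(z_i)\big)\ge\sum_i\gamma_ip_i(u_i-z_i)=\sum_{i<N}(\gamma_{i+1}-\gamma_i)D_i\ge0 .$$
Finally, $p_i\phi(u_i)\le\int_{s_{i-1}}^{s_i}\phi$ by Jensen's inequality. ∎

### A.2 Balanced Vectors Are the Only Obstructions

**(b)$\Rightarrow$(c).** Each price function is an increasing limit of continuous convex functions, namely maxima of finitely many of its supporting lines. By monotone convergence, a balanced $Z$ satisfies $\mathbb E\,G(Z)\le\bar G$. Some point of its support therefore lies in $C_g$.

**(c)$\Rightarrow$(a).** The constant vector $\frac12\mathbf 1$ is balanced, so $C$ is nonempty. Suppose that, for some judge, no policy achieves $C$. Then the open sets $\{\pi:\mathcal P(\pi\succ q)\notin C\}$, indexed by $q\in\Delta(\mathcal Y)$, cover $\Delta(\mathcal Y)$. Choose a finite subcover, indexed by $q_1,\dots,q_N$, and define
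$$p_i(\pi)=\frac{\operatorname{dist}_\infty(\mathcal P(\pi\succ q_i),C)}{\sum_j\operatorname{dist}_\infty(\mathcal P(\pi\succ q_j),C)} .$$
The denominator never vanishes, so $\pi\mapsto\sum_ip_i(\pi)q_i$ is continuous. By Brouwer's theorem it has a fixed point $\pi$.

For $I\sim p(\pi)$, Lemma A.1 shows that $\mathcal P(\pi\succ q_I)$ is balanced. It never lies in $C$, because $p_i(\pi)>0$ only when $\mathcal P(\pi\succ q_i)\notin C$. This contradicts (c).

### A.3 The Dice Judges Force a Budget Set

**The judge.** Fix an integer $n\ge3$. A *die* is a distribution $\nu$ on $\{-n^2,\dots,n^2\}$, and its *cost* is $c(\nu)=\mathbb E_{b\sim\nu}|b|$. For independent $b\sim\nu$ and $b'\sim\nu'$, let
$$\omega(\nu,\nu')=\Pr[b>b']+\tfrac12\Pr[b=b'].$$
We identify an integer $\ell$ with the die that always shows $\ell$.

Let $\mathcal D_n$ be the polytope of tuples of dice $\mu=(\mu_1,\dots,\mu_m)$ with $\sum_kc(\mu_k)\le n$. The responses are the finitely many vertices of $\mathcal D_n$, and
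$$\mathcal P^k(\mu\succ\mu')=\omega(\mu_k,\mu'_k).$$
This defines a judge. Since $\omega$ is affine in each argument, a policy has the same win rates as its barycenter. The barycenters of policies are exactly the points of $\mathcal D_n$.

**The prices.** Assume (a), and let $\mu\in\mathcal D_n$ achieve $C$. Define
$$g_k^n(u)=\frac1n\min\{c(\nu):\nu\text{ is a die with }\omega(\mu_k,\nu)=u\},$$
where $\min\emptyset=+\infty$. Mixing dice shows that $g_k^n$ is convex. It is nonnegative and vanishes at $u_k^n=\omega(\mu_k,0)$.

If $\sum_kg_k^n(z_k)\le1$, the minimizing dice form a point of $\mathcal D_n$ against which $\mu$ has win-rate vector $z$. Therefore
$$\sum_kg_k^n(z_k)\le1\quad\Longrightarrow\quad z\in C.\tag{2}$$

**The prices have small integrals.** For $b\sim\mu_k$ and $u\in(0,1)$, let
$$Q_k(u)=\min\{\ell\in\mathbb Z:\Pr[b>\ell]\le u\}.$$
If $U$ is uniform on $(0,1)$, then $Q_k(U)$ has law $\mu_k$. Hence $\int|Q_k|=c(\mu_k)$.

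Take $u\in(1/n,1-1/n)$ and $\ell=Q_k(u)$. Markov's inequality gives $\Pr[|b|=n^2]\le1/n$. Thus $|\ell|<n^2$, and both $\ell-1$ and $\ell+1$ are allowed faces. Moreover,
$$\omega(\mu_k,\ell+1)\le\Pr[b>\ell]\le u<\Pr[b>\ell-1]\le\omega(\mu_k,\ell-1).$$
Some die supported on $\{\ell-1,\ell+1\}$ therefore gives win rate exactly $u$, at cost at most $|\ell|+1$. Integrating and summing,
$$\sum_k\int_{1/n}^{1-1/n}g_k^n\ \le\ \frac1n\sum_k\big(c(\mu_k)+1\big)\ \le\ 1+\frac mn.\tag{3}$$

**Passing to the limit.** If $[u-s,u+s]\subset(1/n,1-1/n)$, then Jensen's inequality and (3) give $0\le g_k^n(u)\le(1+m/n)/(2s)$. So, for large $n$, the functions $g_k^n$ are uniformly bounded on each compact subinterval of $(0,1)$. By convexity they are also uniformly Lipschitz on each such subinterval.

By the Arzelà–Ascoli theorem and a diagonal argument, pass to a subsequence along which every $g_k^n$ converges locally uniformly on $(0,1)$ to a convex $g_k\ge0$, and $u_k^n\to u_k^*$. Fatou's lemma and (3) show that the $g_k$ are price functions with $\bar G\le1$.

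We next find an interior point whose price is strictly below $1$. Convexity gives $g_k^n(u_k^n/2+1/4)\le g_k^n(1/2)/2$, and the arguments on the left lie in $[1/4,3/4]$. The point $z^\circ$ with $z^\circ_k=u_k^*/2+1/4$ therefore satisfies
$$G(z^\circ)\le\tfrac12G(\tfrac12\mathbf 1)\le\tfrac12\bar G\le\tfrac12 .$$

Finally, let $z\in C_g$ and $s\in(0,1)$. The point $z^s=(1-s)z+sz^\circ$ lies in $(0,1)^m$ and has $G(z^s)\le1-s/2$. Thus $\sum_kg_k^n(z^s_k)\le1$ for large $n$ in the subsequence, and (2) gives $z^s\in C$. Since $C$ is closed, letting $s\to0$ gives $z\in C$. Hence $C_g\subseteq C$, which completes the proof of Theorem 3.3. ∎

## B Detailed Proofs for Section 4

### B.1 Constructing the Rewards

**Proof of Lemma 4.1.** By Theorem 3.3, $C\supseteq C_g$ for some $g$. Adding a constant to $g_k$ does not change $C_g$, so assume $g_k$ has minimum $0$, attained at $u_k\in[0,1]$. Let
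$$f_k(u)=\min_{v\in[0,1],\,|v-u|\le\delta}g_k(v)=\begin{cases}g_k(u+\delta)&u\le u_k-\delta,\\ 0&|u-u_k|\le\delta,\\ g_k(u-\delta)&u\ge u_k+\delta.\end{cases}$$
This function is finite, continuous and convex on $[0,1]$. If $u_k>\delta$, then
$$\int_0^{u_k}(g_k-f_k)=\int_0^\delta g_k\ge\delta g_k(\delta)=\delta f_k(0).$$
If $u_k\le\delta$, then $f_k(0)=0$, so the left side is again at least $\delta f_k(0)$. Symmetrically, $\int_{u_k}^1(g_k-f_k)\ge\delta f_k(1)$. A convex function attains its maximum at an endpoint. With $B=\sum_k\|f_k\|_\infty$, we conclude that
$$\bar F+\delta B\le\bar G .$$

Set $h_k=f_k/B$, or $h_k=0$ if $B=0$. In either case, $H(z)\le\bar H+\delta$ implies $F(z)\le\bar F+\delta B\le\bar G$. By construction, $F(z)=G(v)$ for some $v\in[0,1]^m$ with $\|v-z\|_\infty\le\delta$. This $v$ lies in $C_g\subseteq C$. ∎

We will use the following bound twice. For convex $h\ge0$ and an integer $n\ge1$, Jensen's inequality on the intervals of length $1/n$ centered at $j/n$ gives
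$$\sum_{j=1}^{n-1}h(j/n)\le n\int h.\tag{4}$$

**Proof of Lemma 4.2.** Fix $y$ and $k$. The variables $X_j=\widehat{\mathcal P}^k(y_j\succ y)$ are independent, lie in $[0,1]$, and have mean $z_k=\mathcal P^k(\pi\succ y)$. Jensen's inequality gives the first claim.

Now replace the $X_j$ by conditionally independent Bernoulli variables with means $X_j$. By conditional Jensen, this can only increase the expected reward. Hence $\mathbb E\,h_k(\frac1M\sum_jX_j)\le\phi_k(z_k)$, where
$$\phi_k(u)=\sum_{j=0}^M\binom Mju^j(1-u)^{M-j}h_k(j/M).$$
This Bernstein polynomial is convex, because the sequence $h_k(j/M)$ has nonnegative second differences. By Lemma A.1 and (4),
$$\mathbb E_{y\sim\pi}\,\phi_k\big(\mathcal P^k(\pi\succ y)\big)\le\int\phi_k=\frac1{M+1}\sum_{j=0}^Mh_k(j/M)\le\int h_k+\frac{2\|h_k\|_\infty}{M+1}.$$
Summing over $k$ proves the second claim. ∎

### B.2 Convergence Result

**Proof of Theorem 4.4.** Fix a prompt $x$ and mostly suppress it from the notation. Let
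$$e_t=f_t-r_t,\qquad\epsilon_t(x)=\mathbb E_{y\sim\pi_t,\,y'\sim\pi_{\mathsf{ref}}}\big(e_t(y)-e_t(y')\big)^2,\qquad\bar\epsilon(x)=\frac1T\sum_t\epsilon_t(x).$$
Take any $\pi'\le\kappa\pi_{\mathsf{ref}}$. We combine three estimates.

First, telescoping gives
$$\sum_t\mathbb E_{\pi'}f_t=\frac{\mathrm{KL}(\pi'\|\pi_{\mathsf{ref}})-\mathrm{KL}(\pi'\|\pi_T)}\eta\le\frac{\ln\kappa}\eta .$$
Second, $f_t$ takes values in an interval of length $A$, so Hoeffding's lemma gives
$$0=\ln\mathbb E_{\pi_t}e^{\eta f_t}\le\eta\,\mathbb E_{\pi_t}f_t+\frac{\eta^2A^2}8 .$$
Third, by Cauchy–Schwarz and a change of measure,
$$\mathbb E_{\pi_t}e_t-\mathbb E_{\pi'}e_t\le\sqrt{\mathbb E_{y\sim\pi_t,\,y'\sim\pi'}\big(e_t(y)-e_t(y')\big)^2}\le\sqrt{\kappa\,\epsilon_t(x)}.$$
Since $r_t=f_t-e_t$, these estimates and concavity of the square root yield
$$\frac1T\sum_t\big(\mathbb E_{\pi'}r_t-\mathbb E_{\pi_t}r_t\big)\le\frac{\ln\kappa}{\eta T}+\frac{\eta A^2}8+\sqrt{\kappa\bar\epsilon(x)}=A\sqrt{\frac{\ln\kappa}{2T}}+\sqrt{\kappa\bar\epsilon(x)} .$$
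By convexity of $H$ and both parts of Lemma 4.2,
$$H\big(\mathcal P(\bar\pi\succ\pi')\big)\le\frac1T\sum_t\mathbb E_{\pi'}r_t\le\bar H+\frac2{M+1}+A\sqrt{\frac{\ln\kappa}{2T}}+\sqrt{\kappa\bar\epsilon(x)}.\tag{5}$$

The first two error terms are each less than $\delta/3$. Since $\mathbb E_x\bar\epsilon(x)\le\epsilon$, Markov's inequality shows that the third exceeds $\delta/3$ with probability at most $9\kappa\epsilon/\delta^2$. This event does not depend on $\pi'$. Outside it, the right side of (5) is less than $\bar H+\delta$, and Lemma 4.1 applies. ∎

### B.3 Computing the Rewards

**Proposition B.1.** *Let $C=\{z\in[0,1]^m:\langle a_i,z\rangle\ge b_i\text{ for }i\le N\}$ be universal, with $\|a_i\|_1=1$. A linear program with $\mathrm{poly}(m,N,1/\delta)$ variables and constraints finds continuous convex $h_k\ge0$ with $\sum_k\|h_k\|_\infty\le1$ such that*
$$H(z)<\bar H+\delta/2\quad\Longrightarrow\quad\langle a_i,z\rangle>b_i-2\delta\ \text{ for all }i.$$

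Bound (5) holds for these rewards too. Running `SECURE` with them, using the parameters for accuracy $\delta/2$, therefore meets every constraint up to $2\delta$ in the sense of Theorem 4.4.

*Proof.* Let $n=\lceil2/\delta\rceil$. We search over piecewise linear $h_k$ with knots $j/n$, together with multipliers $\lambda_i\ge0$. Impose convexity, nonnegativity, the norm bound, and
$$\sum_k\min_{0\le j\le n}\Big[h_k(j/n)+\lambda_ia_{ik}\tfrac jn\Big]\ge\bar H+\tfrac\delta2+\lambda_i(b_i-2\delta)\qquad\text{for all }i.$$
With auxiliary variables for the minima and norms, these constraints are linear. By linear programming duality, a suitable $\lambda_i$ exists exactly when $H\ge\bar H+\delta/2$ on the set $R_i=\{z\in[0,1]^m:\langle a_i,z\rangle\le b_i-2\delta\}$. So every feasible solution has the claimed property.

For feasibility, take the functions of Lemma 4.1. Points of $R_i$ are at distance at least $2\delta$ from $C$, so $H>\bar H+\delta$ on $R_i$. Linear interpolation at the knots preserves convexity and the norms, and does not decrease $H$. By (4), it increases $\bar H$ by at most $1/n\le\delta/2$. ∎

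## C Detailed Proofs for Section 5

**Proof of Theorem 5.1.** By Corollary 3.4, prices give lower bounds and balanced vectors give upper bounds. Each vector $Z$ below is balanced because its coordinates are midpoint roundings.

*(i)* The prices $g_k(u)=-\ln u$ have $\bar G=m$, so $C_g=\{z:\prod_kz_k\ge e^{-m}\}$. For the upper bound, let $Z$ be a uniformly random permutation of $(\frac1{2m},\frac3{2m},\dots,\frac{2m-1}{2m})$. Its geometric mean is $\big((2m)!/((4m)^m\,m!)\big)^{1/m}$, which tends to $1/e$ by Stirling's formula.

*(ii)* Let $\tau=j/m$ and $g_k(u)=(\tau-u)_+$. For $z\in C_g$,
$$\sum_{i\le j}(\tau-z_{(i)})\le G(z)\le\frac{m\tau^2}2=\frac{j\tau}2 .$$
Hence $z_{(j)}\ge\frac1j\sum_{i\le j}z_{(i)}\ge\tau/2$. For the upper bound, choose a uniformly random set $S$ of $j$ objectives. Put $Z_k=\tau/2$ on $S$ and $Z_k=(1+\tau)/2$ elsewhere. Then $Z_{(j)}=\tau/2$ always.

*(iii)* Let $\Lambda>1$ solve $\Lambda=\frac32+\ln(m\Lambda)$, so that $\Lambda=(1+o(1))\ln m$. Put $\tau=1/(m\Lambda)$ and use the common price
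$$g(u)=\begin{cases}2/\tau-u/\tau^2&u\le\tau,\\ 1/u&u\ge\tau.\end{cases}$$
It is convex, positive and strictly decreasing, with $\int g=\frac32+\ln(1/\tau)=\Lambda$. On its budget set, $j\,g(z_{(j)})\le m\Lambda=j\,g(j\tau)$. Hence $z_{(j)}\ge j/(m\Lambda)$ for all $j$, and the largest $c$ is at least $1/\Lambda$.

For the upper bound, let $L=\sum_{j\le m}1/j$. Choose a size $J$ with $\Pr[J=j]=1/(jL)$, and then a uniformly random set $S$ of that size. Put
$$Z_k=\frac{2J-1}{2mL}\quad(k\in S),\qquad Z_k=\frac{1+1/L}2\quad(k\notin S).$$
We have $\Pr[J=j,\,k\in S]=1/(mL)$ for each $j$. So $Z_k$ is the midpoint rounding for $m$ consecutive intervals of length $1/(mL)$ followed by the remainder of $[0,1]$. Since $Z_{(J)}<J/(mL)$ always, the largest $c$ is at most $1/L=(1+o(1))/\ln m$. ∎

**Proof of Theorem 5.2.**

*(i)* Take responses $y_0,y_1,\dots,y_m$. Objective $k$ ranks $y_k$ first and $y_0$ second, and ties all other responses in last place. Strict preferences have probability $1$, and ties have probability $1/2$. Then
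$$\min_{\pi'}\mathcal P^k(\pi\succ\pi')=\mathcal P^k(\pi\succ y_k)=\pi(y_k)/2 .$$
The unique Blackwell Winner is therefore uniform on $y_1,\dots,y_m$. Against $y_0$, its win rate is $1/m$ on every objective.

The KL term changes the value of each policy by at most $\beta\ln(1/\min_y\pi_{\mathsf{ref}}(y))$. By compactness and uniqueness, the MaxEntBWs converge to the Blackwell Winner as $\beta\to0$.

*(ii)* Let $s=18\ln m$. For $w\in\Delta_m$, let $L_w=\{k:w_k\le1/s\}$. Fewer than $s$ objectives lie outside $L_w$. Write $w(S)=\sum_{k\in S}w_k$.

Introduce a response $y_S$ for each $S\subseteq[m]$ and a response $v_w$ for each $w$. Set
$$\mathcal P^k(v_w\succ y_S)=\begin{cases}0&\text{if }k\in S\cap L_w\text{ and }w(S\cap L_w)<1/2,\\ 1&\text{otherwise.}\end{cases}$$
Two responses of the same kind tie on all objectives. After identifying the $v_w$ that have identical comparisons, the judge is finite.

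Under weights $w$, the response $v_w$ ties every $v_{w'}$ and strictly beats every $y_S$. So no von Neumann Winner puts mass on any $y_S$, and every mixture $\pi$ of such winners is supported on the responses $v_w$.

Include each objective in $S$ independently with probability $1/3$. Since $\sum_{k\in L_w}w_k^2\le1/s$, Hoeffding's inequality gives
$$\Pr[w(S\cap L_w)\ge1/2]\le e^{-s/18}=1/m .$$
Hence $\mathbb E\sum_{k\in S}\mathcal P^k(v_w\succ y_S)\le s+1$ for every $w$, and the same bound holds for $\pi$.

By Markov's inequality, the sum for $\pi$ exceeds $2(s+1)$ with probability at most $1/2$. Also, $\Pr[|S|<m/4]\le e^{-m/72}<1/2$ for $m\ge50$. So there is a set $S$ with $|S|\ge m/4$ on which the average win rate of $\pi$ against $y_S$ is at most $8(s+1)/m$. ∎

**Proof of Theorem 5.3.** By Theorem 3.3, the target contains a budget set $C_g$. Jensen's inequality gives $g_k(1/2)\le\int g_k$ for each $k$. If any of these inequalities were strict, $C_g$ would contain a neighborhood of $\frac12\mathbf 1$ and would meet $[0,1/2)^m$.

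So all are equalities, and each $g_k$ coincides with its supporting line at $1/2$. Thus
$$C_g=\{z\in[0,1]^m:\langle w,z-\tfrac12\mathbf 1\rangle\ge0\}$$
for some $w\in\mathbb R^m$. Avoiding $[0,1/2)^m$ forces $w\ge0$ and $w\ne0$, so we may normalize to $w\in\Delta_m$. This set contains a point with $z_k=0$ unless $w_k>1/2$, which holds for at most one $k$. ∎

**Proof of Proposition 5.4.** We use a minimal-support argument of a kind familiar from semimonotone matrices and Minty variational inequalities (Cottle et al., 1992; John, 2001).

Map each $\pi$ to the set of distributions on the maximizers of $y\mapsto\operatorname{dist}_\infty(\mathcal P(\pi\succ y),C)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem therefore gives an equilibrium.

Call $\pi$ *bad* if $\mathcal P(\pi\succ y)\notin C$ for every $y$ in its support. Since $C$ is convex, an equilibrium that does not achieve $C$ fails against some single response. The maximum distance is then positive, so the equilibrium is bad. It remains to show that no policy is bad.

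Suppose otherwise, and choose a bad $\pi$ with minimal support $\mathcal Y'$. Let $\sigma\in\Delta(\mathcal Y')$ achieve $C$ on the sub-judge $\mathcal Y'$. Then $\sigma\ne\pi$. Extend the segment from $\sigma$ through $\pi$ until it meets the boundary of $\Delta(\mathcal Y')$ at a policy $\rho$.

If $\mathcal P(\rho\succ y)\in C$ for some $y\in\mathcal Y'$, then $\mathcal P(\sigma\succ y)\in C$ and convexity would give $\mathcal P(\pi\succ y)\in C$. So $\rho$ is bad and has smaller support than $\pi$, a contradiction. ∎
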